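\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Lower bounds for hierarchical likelihood\\ with data-independent penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} In non-linear mixed effects models, the maximum
hierarchical likelihood estimator (MHLE) avoids numerical integration but is in
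general asymptotically biased. We ask how much can be gained by changing the
penalty, allowing arbitrary penalties that do not depend on the observations.
The errors and random effects are Gaussian with known variances. Our first
result concerns an identifiable exponential decay model with visit effects and
at least two observations per subject. On a large enough compact parameter
set, every non-random penalty that treats the subjects symmetrically gives an
inconsistent MHLE. Without symmetry, a known Gumbel perturbation restores
consistency in bounded, Lipschitz, identifiable models, but it predicts the
individual mean responses with twice the Bayes risk. Our second result is that
this factor is optimal in the worst case. For every $\eta>0$ there is a
compartmental model in which every consistent penalty, random or not, has at
least $2-\eta$ times the Bayes risk at some parameter value, along a sequence
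of sample sizes. This occurs at arbitrarily high signal-to-noise ratios.

\vspace{2ex}
\noindent Keywords: asymptotic bias, differential equations, h-likelihood,
lower bound, non-linear mixed effects model, optimal transport, penalized
likelihood.

\section{INTRODUCTION}

Population models of viral dynamics combine a system of ordinary differential
equations (ODE) with random effects. Their likelihood involves one integral
per subject and is costly to compute. Commenges, Jolly, Putter and Thi\'ebaut
(2010) proposed to use instead the hierarchical likelihood (h-likelihood) of
Lee and Nelder (1996), viewed as a penalized likelihood and maximized jointly
over fixed and random effects. They showed that the maximum h-likelihood
estimator (MHLE) converges as the number of subjects grows. The limit depends
on the penalty and generally differs from the true value, and they reduced this
bias by a parametric bootstrap. Once the density of the random effects is
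regarded as a mere penalty, however, any other penalty may replace it. One may
then hope that a good choice would remove the bias and make a second stage
unnecessary.

Joint maximization has long been known to be inconsistent for particular
criteria (Neyman and Scott, 1948; Bryant and Williamson, 1978; Little and
Rubin, 1983). Such examples do not exclude a repair. Meng (2009) showed that a
change of scale of the random effects can restore the Bartlett identities,
while stressing that this does not imply consistency. In linear mixed models a
suitable scale makes the MHLE equal to the maximum likelihood estimator. Lee
and Lee (2023) extend this to general models by adding a term that depends on
the data, and they obtain asymptotically optimal predictors as well. Penalties
that remove the leading bias in long panels were given by Bester and Hansen
(2009) and Yan et al.\ (2026). The closest negative result known to us is that
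of Arellano and Bonhomme (2009): the weights of an integrated likelihood must
in general depend on the data if they are to remove the first-order bias
whatever the law of the effects. That obstruction disappears when the law is
known, as it is here. We know of no earlier result that excludes all
data-independent penalties in a correctly specified model.

We prove two lower bounds. They hold for Gaussian errors of known variance, for
global maximizers, and for penalties that do not depend on the observations.
The penalties need not be smooth or additive over subjects, and they may depend
on the model, the fixed effects and the sample size. Theorem~\ref{th:bias}
states that, in an exponential decay model with visit effects and a large
enough parameter set, no non-random symmetric penalty is consistent. Two
observations per subject suffice for this, whereas with one observation a
consistent symmetric penalty exists. If symmetry is dropped, the Gumbel
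perturbation used in machine learning gives consistency in all bounded,
Lipschitz, identifiable models, at the cost of doubling the prediction risk.
Theorem~\ref{th:risk} and Corollary~\ref{cor:two} show that no smaller factor
can be guaranteed over this class of models.

Section 2 presents the models. Section 3 defines the class of penalties and
gives the two positive results, which are applications of known ideas. The
lower bound on the bias is proved in section 4 and the lower bound on the
prediction risk in section 5. Section 6 discusses their scope.

\section{POPULATION MODELS}

\subsection{A general model}

For $i=1,\ldots,n$ we observe
\begin{equation}\label{model}
Y_i=\phi(\theta,b_i)+\epsilon_i\in\RR^d,\qquad
b_i\sim\NN(0,\Sigma),\quad \epsilon_i\sim\NN(0,I_d),
\end{equation}
where all the $b_i$ and $\epsilon_i$ are independent. The fixed effects
$\theta$ lie in a compact set $\Theta$. The random effects have dimension $R$,
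and $\Sigma$ is known and non-singular. The error standard deviation is taken
as the unit of measurement. We write $f_b$ for the density of $b_i$, $f_\theta$
for the marginal density of $Y_i$, $|\cdot|$ for the Euclidean norm, and $\Phi$
and $\varphi$ for the standard normal distribution function and density. We use
two assumptions:

\medskip
\noindent{\bf A1} $\phi$ is bounded and continuous on $\Theta\times\RR^R$, and
Lipschitz in $\theta$ uniformly in $b$;

\noindent{\bf A2} the map $\theta\mapsto f_\theta$ is one-to-one.

\subsection{An exponential decay model}\label{s:decay}

The simplest description of viral decline under treatment is exponential decay
(Ho et al., 1995). With a logarithmic link for the rate it reads
$dX^i/dt=-e^{\mu+b_i}X^i$, $X^i(0)=\beta$, where $b_i\sim\NN(0,\tau^2)$. We
observe $X^i$ at times $0<t_1<\cdots<t_d$, with an unknown offset for each
visit:
\begin{equation}\label{decay}
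Y_{ij}=\alpha_j+\beta\exp(-e^{\mu+b_i}t_j)+\epsilon_{ij}.
\end{equation}
For $d=2$ the offsets amount to a baseline and a linear drift. Thus
$\theta=(\alpha,\beta,\mu)$ and $\phi(\theta,b)=\alpha+\beta\chi(\mu+b)$, where
$\chi_j(a)=\exp(-e^at_j)$. The closure of the range of $\chi$ is the curve
$$\CC=\{(x^{\gamma_1},\ldots,x^{\gamma_d}):0\le x\le1\},\qquad
\gamma_j=t_j/t_1 .$$

Assumption A1 holds, and so does A2 if $\beta>0$ on $\Theta$. Indeed $f_\theta$
determines the law of $\phi(\theta,b_i)$ by deconvolution. Its $j$th coordinate
has support $[\alpha_j,\alpha_j+\beta]$, and the median of the first coordinate
then gives $\mu$.

\subsection{A compartmental model}\label{s:comp}

Consider cells that carry $K$ independent sites, each in one of the states
$0,\ldots,R$. In a subject with random effect $b=(b^1,\ldots,b^R)$, a site
moves from state $0$ to state $l$ at rate $e^{b^l}$ and returns at rate $1$.
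Classify the cells by their numbers of sites in each state. The sizes of these
compartments obey a linear ODE system. At equilibrium their proportions are the
multinomial probabilities with parameters $K$ and
$$\pi(b)=(1,e^{b^1},\ldots,e^{b^R})\Big/\Big(1+\sum_{l=1}^R e^{b^l}\Big).$$
Let $\psi_K(b)$ be the vector of square roots of these proportions. It is a
unit vector, and the multinomial formula gives
\begin{equation}\label{overlap}
\psi_K(b)\cdot\psi_K(b')=\rho(b,b')^K,\qquad
\rho(b,b')=\sum_{l=0}^R\sqrt{\pi_l(b)\pi_l(b')}\in[0,1].
\end{equation}
Each subject has a population of size $\theta_1^2$ of cells with one site, and
a population of size $\theta_2^2$ of cells with $K$ sites. All compartments are
observed at equilibrium on the square-root scale:
\begin{equation}\label{comp}
\phi(\theta,b)=\big(\theta_1\psi_1(b),\ \theta_2\psi_K(b)\big).
\end{equation}
This formula defines a model for any compact $\Theta\subset\RR^2$. Assumption
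A1 holds, and A2 holds because $\E_\theta Y_i$ determines $\theta$.

\section{THE H-LIKELIHOOD WITH AN ARBITRARY PENALTY}

\subsection{The class of penalties}

Write $\bb=(b_1,\ldots,b_n)$. A {\em penalty} is a sequence of functions
$J_n(\theta,\bb)$ with values in $(-\infty,+\infty]$, each bounded below and
not identically $+\infty$. It may be random, provided that it is independent of
the $(b_i,\epsilon_i)$ and that its law does not depend on the true parameter.
The MHLE $(\hat\theta,\hat\bb)$ maximizes
$${\rm HL}(\theta,\bb)=-\frac1{2n}\sum_{i=1}^n|Y_i-\phi(\theta,b_i)|^2
-J_n(\theta,\bb).$$
We assume that the maximum is attained for every data set and that a measurable
maximizer has been chosen. The penalty is {\em consistent} if
$\hat\theta\to\theta$ in $\PP_\theta$-probability for every $\theta\in\Theta$.
It is {\em symmetric} if it is non-random and invariant under permutations of
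$b_1,\ldots,b_n$.

The penalty of Commenges et al.\ (2010) is symmetric, whatever variances are
put in it. It remains so if one adds a function of $\theta$, the Jacobian of a
data-independent change of scale common to all subjects, or the log-determinant
of an expected information matrix. Penalties obtained by maximizing jointly
over variance parameters are also symmetric. Terms that involve the
observations, such as an observed Hessian, are outside our class.

We assess $\hat\bb$ through the individual mean responses, so that the loss
does not depend on the scale chosen for the random effects. The prediction risk
and the Bayes risk are
\begin{align*}
r_n(\theta)&=\frac1n\sum_{i=1}^n
\E_\theta|\phi(\theta,\hat b_i)-\phi(\theta,b_i)|^2,\\
r_B(\theta)&=\E_\theta\big|\E_\theta[\phi(\theta,b_1)\mid Y_1]
-\phi(\theta,b_1)\big|^2 .
\end{align*}
Under A1, for a consistent penalty, replacing $\phi(\theta,\hat b_i)$ by the
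fitted value $\phi(\hat\theta,\hat b_i)$ changes $r_n$ by $o(1)$.

\subsection{An exact penalty for a single observation}\label{s:one}

A good penalty can remove the bias even in a non-linear model. The following
argument is that of Gribonval (2011). Take model (\ref{decay}) with $d=1$ and
$\beta>0$ on $\Theta$, and put
$$j(\theta,b)=\sup_y\{-\tfrac12(y-\phi(\theta,b))^2-\log f_\theta(y)\}\ge0 .$$
Then $-\frac12(y-\phi(\theta,b))^2-j(\theta,b)\le\log f_\theta(y)$. The
function $\log f_\theta(y)+y^2/2$ is convex, and its derivative is the
posterior mean of $\phi(\theta,b_i)$. Equality therefore holds when
$\phi(\theta,b)$ equals this posterior mean. Such a $b$ exists because the
range of $\phi(\theta,\cdot)$ is an interval. With the symmetric penalty
$n^{-1}\sum_i j(\theta,b_i)$, the MHLE of $\theta$ is thus the maximum
likelihood estimator, which is consistent.

\subsection{A consistent penalty without symmetry}

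Independently for each subject, draw $B_{i1},B_{i2},\ldots$ independently from
$f_b$, together with the arrival times $\Gamma_{i1}<\Gamma_{i2}<\cdots$ of an
independent unit-rate Poisson process. Let $j_i(B_{ik})=\log\Gamma_{ik}$, let
$j_i=+\infty$ elsewhere, and put $J_n=n^{-1}\sum_i j_i(b_i)$. This is the
Gumbel perturbation of Papandreou and Yuille (2011) and Hazan and Jaakkola
(2012), in the continuous form of Maddison, Tarlow and Minka (2014). The next
result follows directly from its known properties. We include it to show that
our lower bounds are sharp.

\begin{Proposition}\label{gumbel}
Under A1 and A2 the Gumbel penalty is consistent, and
$r_n(\theta)\to2r_B(\theta)$ for every $\theta\in\Theta$. Moreover, almost
every realization of it is a consistent non-random penalty.
\end{Proposition}

\pf Omit the subject index. The profile h-loglikelihood of one subject is
$$m_\theta(y)=\max_k\{-\tfrac12|y-\phi(\theta,B_k)|^2-\log\Gamma_k\}.$$
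By A1 there is a constant $C$ such that, whatever $\theta$, only the finitely
many $k$ with $\log\Gamma_k\le\log\Gamma_1+C(1+|y|)$ can attain the maximum.
Let $w(b)=\exp(-\frac12|y-\phi(\theta,b)|^2)$. The points
$(\Gamma_k/w(B_k),B_k)$ form a Poisson process with intensity
$w(b)f_b(b)\,dt\,db$. Hence $e^{-m_\theta(y)}$ is exponential with rate
$(2\pi)^{d/2}f_\theta(y)$. The maximizing index is almost surely unique, and
the corresponding $B_k$ follows the posterior law of $b$ given $y$.

The variable $m_\theta(\phi(\theta^*,b)+\epsilon)$ is continuous in
$(\theta,\theta^*)\in\Theta^2$ and has the integrable envelope
$C(1+|\epsilon|^2)+|\log\Gamma_1|$. Its average over subjects therefore
converges almost surely, uniformly on $\Theta^2$ (van der Vaart, 1998, Example
19.8). The limit is $\E_{\theta^*}\log f_\theta(Y)$ plus a constant. It is
continuous, and by A2 it is maximal in $\theta$ only at $\theta^*$. So
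$\hat\theta\to\theta^*$ outside a null set that does not depend on $\theta^*$.
Fubini's theorem gives the statement about realizations.

The maximizing index of subject $i$ is unique and constant on a ball around
$\theta^*$. The radii of these balls are positive and identically distributed.
Hence, with probability tending to one uniformly in $i$, $\hat b_i$ equals the
maximizer at $\theta^*$. Given $Y_i$, that maximizer and $b_i$ are independent
draws from the posterior. Since $\phi$ is bounded,
$r_n(\theta^*)\to2r_B(\theta^*)$. \epf

\section{THE BIAS OF SYMMETRIC PENALTIES}

In this section the model is (\ref{decay}) with $d\ge2$. The letters $c$ and
$C$ denote positive constants that depend only on $d$, $\tau$ and the $t_j$.
For $L\ge\sqrt d$ put
$$\UU_L=[1/L,1]\times[0,L],\qquad
\Theta_L=\{(\alpha,\beta,\mu):|\alpha|\le2L,\ (\beta,\mu)\in\UU_L\}.$$

The proof has three ingredients. Symmetry forces the fitted responses to be
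matched to the observations by optimal transport. Accurate estimation of the
offsets forces the fitted responses to have the right mean at suitable
parameter values. Finally, the maximized criterion must return to its initial
value when the true parameter runs through a cycle. We shall find a cycle of
three points on which these requirements conflict. Cycle conditions of this
kind are classical in convex analysis and mechanism design (Rochet, 1987).

\subsection{A necessary condition for a small bias}

For laws $P$ and $Q$ on $\RR^d$ with finite second moments, let $T(P,Q)$ be the
maximum of $\E[Y\cdot X]$ over couplings of $Y\sim P$ and $X\sim Q$. Let $W_1$
be the Wasserstein distance of order one. By gluing couplings (Villani, 2003,
Chapter 7),
\begin{equation}\label{lip}
|T(P,Q)-T(P',Q)|\le r\,W_1(P,P')\quad\mbox{if $Q$ is carried by }\{|x|\le r\}.
\end{equation}
In the same way, $T(P,\cdot)$ is continuous under weak convergence of laws on a
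fixed compact set. If $P$ is centred, $T(P,Q)$ is unchanged by translating $Q$.

Let $Z\sim\NN=\NN(0,I_d)$ be independent of $b\sim\NN(0,\tau^2)$. Put
$\bar\chi(\mu)=\E\chi(\mu+b)$. For $u=(\beta,\mu)$ define
$$\xi_u=\beta\{\chi(\mu+b)-\bar\chi(\mu)\},\qquad
P_u=\mbox{law of }\xi_u+Z .$$
The law $G_\theta$ of $Y_i$ is $P_u$ translated by
$\nu=\alpha+\beta\bar\chi(\mu)$.

\begin{Lemma}\label{l:cycle}
Let $\Theta\supset\Theta_L$, and suppose that a symmetric penalty satisfies
\begin{equation}\label{small}
\liminf_n\PP_\theta\big(|\hat\alpha-\alpha|+|\hat\beta-\beta|\le1/L\big)>0
\quad\mbox{for all }\theta\in\Theta_L .
\end{equation}
Then for each $u=(\beta,\mu)\in\UU_L$ there are a number $\beta_u$ and a random
vector $S_u$ with values in $\CC$ such that
\begin{equation}\label{mean}
|\beta_u-\beta|\le1/L,\qquad |\beta_u\E S_u-\beta\bar\chi(\mu)|\le C/L .
\end{equation}
Moreover there is a real function $V^*$ on $\UU_L$ such that, with $Q_u$ the
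law of $\beta_uS_u$,
\begin{equation}\label{cycle}
V^*(u')-V^*(u)\ge T(P_{u'},Q_u)-T(P_u,Q_u)\quad\mbox{for all }u,u'\in\UU_L .
\end{equation}
\end{Lemma}

\pf {\em Step 1: passage to the limit.} Let $Q_{\theta,\bb}$ be the empirical
law of the points $\phi(\theta,b_i)$, and define
$$F_n(P)=\sup_{\theta,\bb}\Big\{T(P,Q_{\theta,\bb})
-\frac12\int|x|^2dQ_{\theta,\bb}-J_n(\theta,\bb)\Big\}.$$
This is finite. Adding a constant to $J_n$, we may assume $F_n(\NN)=0$. By
(\ref{lip}), $F_n$ is Lipschitz for $W_1$, uniformly in $n$.

Let $\hat G_n$ be the empirical law of the $Y_i$. By Birkhoff's theorem,
$T(\hat G_n,Q_{\theta,\bb})$ is attained by a permutation of the $b_i$. Since
$J_n$ is symmetric, it follows that
$F_n(\hat G_n)=\max{\rm HL}+\frac1{2n}\sum_i|Y_i|^2$, and that the MHLE attains
the supremum defining $F_n(\hat G_n)$. With
$\hat Q_n=Q_{\hat\theta,\hat\bb}$ we obtain, for every $P$,
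\begin{equation}\label{sub}
F_n(P)-F_n(\hat G_n)\ge T(P,\hat Q_n)-T(\hat G_n,\hat Q_n).
\end{equation}

By A1 and the Arzel\`a--Ascoli theorem, $F_n(G_\theta)$ converges on $\Theta_L$
along a subsequence to a continuous function $F(\theta)$. Fix
$\theta\in\Theta_L$. Under $\PP_\theta$, $W_1(\hat G_n,G_\theta)\to0$ in
probability. So by (\ref{small}) we can choose one data set for each large $n$
in the subsequence, in such a way that $W_1(\hat G_n,G_\theta)\to0$ and
$|\hat\alpha-\alpha|+|\hat\beta-\beta|\le1/L$. Along a further subsequence,
$(\hat\alpha,\hat\beta)$ converges to some $(\alpha^\circ,\beta^\circ)$, and
the empirical law of the $\chi(\hat\mu+\hat b_i)$ converges to the law of a
random vector $S\in\CC$. Then $\hat Q_n$ converges to the law $Q$ of
$\alpha^\circ+\beta^\circ S$, and (\ref{sub}) yields
$$F(\theta')-F(\theta)\ge T(G_{\theta'},Q)-T(G_\theta,Q)
\quad\mbox{for all }\theta'\in\Theta_L .$$

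Now use the coordinates $(\nu,u)$, with $|\nu|\le L$ and $u\in\UU_L$. The
corresponding $\theta$ lie in $\Theta_L$. Put $V(\nu,u)=F(\theta)-|\nu|^2/2$.
Since $T(G_\theta,Q)=\nu\cdot\int x\,dQ+T(P_u,Q)$, the last inequality becomes
\begin{equation}\label{key}
V(\nu+s,u')-V(\nu,u)\ge s\cdot e-\tfrac12|s|^2+T(P_{u'},Q)-T(P_u,Q).
\end{equation}
Here $Q$ and $e$ depend only on $(\nu,u)$, and
\begin{equation}\label{e}
e=\int x\,dQ-\nu=(\alpha^\circ-\alpha)+\beta^\circ\E S-\beta\bar\chi(\mu).
\end{equation}

{\em Step 2: elimination of the offsets.} At $u_0=(1/L,0)$, formula (\ref{e})
gives $|e|\le C/L$ for every $\nu$. Apply (\ref{key}) with $u=u'=u_0$ along
finer and finer subdivisions of a segment. This shows that $V(\cdot,u_0)$ is
$C/L$-Lipschitz, so its oscillation on $\{|\nu|\le L\}$ is at most $2C$.

Each $Q$ is a translate of a law carried by $\{|x|\le2\sqrt d\}$, so the $T$
terms in (\ref{key}) are bounded by a constant. Taking $s=0$ gives
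$|V(\nu,u)-V(\nu,u_0)|\le C$. Hence, for every $u$, the oscillation of
$V(\cdot,u)$ is at most a constant $C_0>0$ that does not depend on $L$.

Put $\lambda=2C_0/L$ and
$$V^*(u)=\max_{|\nu|\le L}\{V(\nu,u)-\lambda|\nu|\}.$$
Comparison with $\nu=0$ shows that a maximizer $\nu_u$ satisfies
$|\nu_u|\le L/2$. Let $\beta_u$ and $S_u$ be the $\beta^\circ$ and $S$ attached
to $(\nu_u,u)$. For all small $s$, (\ref{key}) gives
$$s\cdot e-\tfrac12|s|^2\le V(\nu_u+s,u)-V(\nu_u,u)\le\lambda|s| .$$
Thus $|e|\le\lambda$, and (\ref{mean}) follows from (\ref{e}). Finally,
$V^*(u')-V^*(u)\ge V(\nu_u,u')-V(\nu_u,u)$, so (\ref{key}) with $s=0$ gives
(\ref{cycle}). \epf

\subsection{Transport near the normal distribution}

We use the following case of Brenier's (1991) theorem. If $Q$ has bounded
support, there is a convex Lipschitz function $g$ on $\RR^d$ such that
$X=\nabla g(Z)$ has law $Q$ and $\E[Z\cdot X]=T(\NN,Q)$. The map $\nabla g$ is
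unique almost everywhere. We write $M(Q)=\E[XZ^T]$.

\begin{Lemma}\label{l:pert}
Let $\xi$ be centred and independent of $Z$, with $|\xi|\le\sqrt d$ and
covariance matrix $\Lambda$. Let $P$ be the law of $\xi+Z$. If $X\sim Q$ and
$|X|\le r$, then
\begin{align}
T(P,Q)-T(\NN,Q)&\le C\,\tr(\Lambda)\,(\E|X|^{4/3})^{3/4},\label{up}\\
T(P,Q)-T(\NN,Q)&\ge\tfrac12\tr\{\Lambda M(Q)\}-Cr\,\E|\xi|^3.\label{low}
\end{align}
\end{Lemma}

\pf Take $X=\nabla g(Z)$. For a Lipschitz function $f$ write
$\bar f(z)=\E f(z+Z)$.

Let $g^*$ be the convex conjugate of $g$. We have $y\cdot x\le g(y)+g^*(x)$,
with equality at $(Z,X)$. Therefore
$T(P,Q)-T(\NN,Q)\le\E\bar g(\xi)-\bar g(0)$. Moreover
$$\nabla^2\bar g(z)=\E\big[X(Z-z)^Te^{z\cdot Z-|z|^2/2}\big].$$
By H\"older's inequality, the norm of this matrix is at most
$C(\E|X|^{4/3})^{3/4}$ for $|z|\le\sqrt d$. Taylor's formula and $\E\xi=0$ give
(\ref{up}).

Let $P'$ be the law of $(I_d+\Lambda/2)Z$. Coupling this vector with $X$ gives
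$$T(P',Q)\ge T(\NN,Q)+\tfrac12\tr\{\Lambda M(Q)\}.$$
The law $P'$ is also that of $\xi'+Z$, with
$\xi'\sim\NN(0,\Lambda+\Lambda^2/4)$ independent of $Z$. If $f$ is
$1$-Lipschitz, the second and third derivatives of $\bar f$ are bounded by $C$.
Taylor's formula then gives
$$|\E\bar f(\xi)-\E\bar f(\xi')|
\le C\{(\tr\,\Lambda)^2+\E|\xi|^3+\E|\xi'|^3\}\le C\,\E|\xi|^3,$$
where we used $\tr\,\Lambda\le d$ and $(\tr\,\Lambda)^{3/2}\le\E|\xi|^3$. By
Kantorovich--Rubinstein duality, $W_1(P,P')\le C\,\E|\xi|^3$. Now (\ref{low})
follows from (\ref{lip}). \epf

The next lemma shows that fitted values whose mean lies off the curve must be
correlated with the noise.

\begin{Lemma}\label{l:curve}
Let $Q$ be the law of a random vector $S\in\CC$. Then all entries of $M=M(Q)$
are non-negative, and $M_{11}\ge c\,\dist(\E S,\CC)$.
\end{Lemma}

\pf Take $S=\nabla g(Z)$. By convexity, $S_k$ is a non-decreasing function of
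$Z_k$ when the other coordinates are fixed, up to null sets. Since
$S_k=S_1^{\gamma_k}$, the variable $S_1$ is non-decreasing in every coordinate
of $Z$. So are $S_j$ and $\gamma_jS_1-S_j$, which are non-decreasing functions
of $S_1\in[0,1]$. Hence $0\le M_{jk}\le\gamma_jM_{1k}$. Integration by parts
gives $M_{jk}=\E[g(Z)(Z_jZ_k-\delta_{jk})]$, so $M$ is symmetric. It follows
that $M_{1k}=M_{k1}\le\gamma_kM_{11}$.

Let $f$ be bounded and non-decreasing on $\RR$, and let $\zeta,\zeta'$ be
independent standard normal variables. Then
$$\E|f(\zeta)-f(\zeta')|=2\int\Phi(1-\Phi)\,df
\le C\int\varphi\,df=C\,\E[\zeta f(\zeta)].$$
Replacing the coordinates of $Z$ one at a time by independent copies, we deduce
$$\E|S_1-\E S_1|\le C\sum_kM_{1k}\le CM_{11}.$$
The point $((\E S_1)^{\gamma_j})_j$ belongs to $\CC$, and its distance from
$\E S$ is at most $C\,\E|S_1-\E S_1|$. \epf

\subsection{Inconsistency of the MHLE}

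\begin{Theorem}\label{th:bias}
Consider the decay model (\ref{decay}) with any $d\ge2$, any $\tau>0$ and any
times $0<t_1<\cdots<t_d$. The following holds for all sufficiently large $L$.
For every compact $\Theta\supset\Theta_L$ and every symmetric penalty, there is
a $\theta=(\alpha,\beta,\mu)\in\Theta_L$ such that
$$\limsup_n\PP_\theta\big(|\hat\alpha-\alpha|+|\hat\beta-\beta|>1/L\big)=1.$$
In particular, no symmetric penalty is consistent.
\end{Theorem}

\pf We first record two properties of the model. As $\gamma_2>1$, Jensen's
inequality gives $\bar\chi_2(0)>\bar\chi_1(0)^{\gamma_2}$. Hence
\begin{equation}\label{off}
\dist(\bar\chi(0),\CC)>0 .
\end{equation}
Next let $p(\mu)=\bar\chi_1(\mu)$ and $v(\mu)=\var\,\chi_1(\mu+b)$. We claim
that
\begin{equation}\label{skew}
\sup_{\mu\ge0}\ v(\mu)/p(\mu)^{3/2}=\infty .
\end{equation}
Indeed $v(\mu)=p(\mu+\log2)-p(\mu)^2$. If (\ref{skew}) failed, we would have
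$p(\mu+\log2)\le Cp(\mu)^{3/2}$ for all $\mu\ge0$. Since $p(\mu)\to0$ as
$\mu\to\infty$, the sequence $-\log p(k\log2)$ would then grow exponentially in
$k$. But $p(\mu)\ge e^{-t_1}\Phi(-\mu/\tau)$, so it grows at most
quadratically.

Suppose now that the theorem fails for arbitrarily large $L$. For each such $L$
some symmetric penalty satisfies (\ref{small}), and Lemma \ref{l:cycle}
applies. Let $\beta_2\in(0,1)$ and $\mu_2\ge0$ be fixed independently of $L$.
Write $p=p(\mu_2)$ and $v=v(\mu_2)$, put $\beta_1=(\beta_2^3v)^{1/2}$, and
consider the cycle
$$u_0=(1/L,0),\qquad u_1=(\beta_1,0),\qquad u_2=(\beta_2,\mu_2),\qquad
u_3=u_0 .$$
These points lie in $\UU_L$ for large $L$. Summing (\ref{cycle}) gives
\begin{equation}\label{sum}
D_0+D_1+D_2\le0,\qquad D_k=T(P_{u_{k+1}},Q_{u_k})-T(P_{u_k},Q_{u_k}).
\end{equation}
Let $\Lambda$ be the covariance matrix of $\xi_{u_2}$. Every $\chi_j$ is a
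non-decreasing $\gamma_j$-Lipschitz function of $\chi_1$. Therefore
\begin{equation}\label{mom}
\Lambda_{jk}\ge0,\qquad \Lambda_{11}=\beta_2^2v,\qquad
\tr\,\Lambda\le C\beta_2^2v,\qquad \E|\xi_{u_2}|^3\le C\beta_2^3v .
\end{equation}
We bound the three terms of (\ref{sum}), writing $o(1)$ for quantities that
vanish as $L\to\infty$.

{\em The term $D_0$.} The law $Q_{u_0}$ is carried by
$\{|x|\le2\sqrt d/L\}$, so $D_0=o(1)$.

{\em The term $D_1$.} By (\ref{mean}), $\beta_{u_1}=\beta_1+o(1)$ and
$\E S_{u_1}=\bar\chi(0)+o(1)$. By (\ref{off}), Lemma \ref{l:curve} and scaling,
for large $L$ the matrix $M(Q_{u_1})$ has non-negative entries and its $(1,1)$
entry is at least $c\beta_1$. Then (\ref{low}) and (\ref{mom}) give
$$T(P_{u_2},Q_{u_1})-T(\NN,Q_{u_1})\ge c\beta_1\beta_2^2v-C\beta_1\beta_2^3v .$$
On the other hand, (\ref{up}) gives
$$T(P_{u_1},Q_{u_1})-T(\NN,Q_{u_1})\le C\beta_1^3=C\beta_1\beta_2^3v .$$
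Thus $D_1\ge\beta_1\beta_2^2v(c-C\beta_2)$. We fix $\beta_2$ so small that
$C\beta_2\le c/2$. This choice does not depend on $\mu_2$. It yields
$D_1\ge c_1v^{3/2}$ for large $L$, with $c_1>0$ independent of $\mu_2$.

{\em The term $D_2$.} Let $X=\beta_{u_2}S_{u_2}$. Then $0\le X_j\le X_1\le2$,
and $\E X_1\le p+o(1)$ by (\ref{mean}). Hence
$\E|X|^{4/3}\le Cp+o(1)$. Adding an independent copy of $\xi_{u_0}$ to $Z$ in
an optimal coupling shows that $T(P_{u_0},Q_{u_2})\ge T(\NN,Q_{u_2})$. By
(\ref{up}) and (\ref{mom}),
$$D_2\ge-C_1v\,p^{3/4}-o(1),$$
with $C_1$ independent of $\mu_2$.

Letting $L\to\infty$ in (\ref{sum}), we obtain $v\le(C_1/c_1)^2p^{3/2}$. Since
$\mu_2\ge0$ was arbitrary, this contradicts (\ref{skew}). \epf

If the MHLE converges in probability for each true value, as in Theorem 1 of
Commenges et al.\ (2010), its asymptotic bias is thus bounded away from zero at
some point of $\Theta_L$, uniformly over symmetric penalties. The condition
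$d\ge2$ cannot be dropped, by section \ref{s:one}. Nor can permutation
invariance, by the last statement of Proposition \ref{gumbel}.

\section{THE PREDICTION RISK OF CONSISTENT PENALTIES}

We now allow all penalties, including random ones, and turn to the
compartmental model (\ref{comp}). We integrate the prediction error along a
closed path of signal strengths. For Bayes estimators this device is known from
the relation between mutual information and mean square error (Guo, Shamai and
Verd\'u, 2005), and from area theorems in coding (M\'easson, Montanari and
Urbanke, 2008). Here it applies to any consistent MHLE, with the maximized
h-loglikelihood in place of the mutual information.

\subsection{Two bounds on prediction}

\begin{Lemma}\label{l:bayes}
The Bayes risk $r_B(x,0)$ does not depend on $K$, and
$\limsup_{x\to\infty}r_B(x,0)\le R$.
\end{Lemma}

\pf When $\theta_2=0$ the second block of observations is pure noise. The first
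block is $Y'=x\psi_1(b)+\epsilon'\in\RR^{R+1}$. The predictor $xY'/|Y'|$ is the
point nearest to $Y'$ on the sphere of radius $x$, so its error has norm at
most $2|\epsilon'|$. As $x\to\infty$ this error tends to the projection of
$\epsilon'$ on the $R$-dimensional space orthogonal to $\psi_1(b)$. By
dominated convergence its risk tends to $R$. \epf

\begin{Lemma}\label{l:np}
There are numbers $z_K>0$, defined for large $K$ and depending only on $K$ and
$\Sigma$, such that $z_K^2\sim R\log K$ and the following holds. For every
penalty, every $n$, every $i\le n$ and every $\theta\ne0$,
$$\E_\theta\,\rho(b_i,\hat b_i)^K\le\Phi(|\theta|-z_K).$$
\end{Lemma}

\pf The vector $(\sqrt{\pi_1(b_i)},\ldots,\sqrt{\pi_R(b_i)})$ has density
$$2^Rf_b(b)\,\pi_0(b)^{-1}\prod_{l=1}^R\pi_l(b)^{-1/2}$$
at the point corresponding to $b$. This is bounded, since $f_b$ is Gaussian and
the other factors grow at most exponentially in $|b|$. Also
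$\rho(b,b')^K\le\exp(-K|\psi_1(b)-\psi_1(b')|^2/2)$. Hence there is a constant
$C_\Sigma$ such that
$$\sup_{b'}\E\,\rho(b_i,b')^K\le\kappa_K:=C_\Sigma K^{-R/2}.$$
For large $K$ put $z_K=\Phi^{-1}(1-\kappa_K)$. Then $z_K^2\sim R\log K$.

Let $\PP^0$ be the joint law of the random effects, the observations and the
penalty when $Y_i$ is replaced by $\epsilon_i$ and everything else is as under
$\PP_\theta$. Under $\PP^0$, $\hat b_i$ is independent of $b_i$. So
$\rho(b_i,\hat b_i)^K\in[0,1]$ is a test of $\PP^0$ with level at most
$\kappa_K$. Since $|\phi(\theta,b)|=|\theta|$ for all $b$, the likelihood ratio
is
$$\frac{d\PP_\theta}{d\PP^0}=\exp(|\theta|U-|\theta|^2/2),\qquad
U=Y_i\cdot\phi(\theta,b_i)/|\theta| .$$
The variable $U$ is $\NN(0,1)$ under $\PP^0$ and $\NN(|\theta|,1)$ under
$\PP_\theta$. By the Neyman--Pearson lemma, the power of the test is at most
$\PP_\theta(U>z_K)=\Phi(|\theta|-z_K)$. \epf

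\subsection{The factor two}

Fix $a>0$ and take $K$ so large that $z_K>a$. Put
$$y_K=(z_K^2-a^2)^{1/2},\qquad A_K=(a^2+Ky_K^2)^{1/2}.$$
Let $\ell$ be the closed path that goes horizontally from $(a,0)$ to $(A_K,0)$,
follows the ellipse $\theta_1^2+K\theta_2^2=A_K^2$ up to $(a,y_K)$, and returns
vertically to $(a,0)$. Let $\Theta$ be any compact set containing
$[a,A_K]\times[0,y_K]$. The following inequality links the errors on the fixed
and random effects at every sample size.

\begin{Theorem}\label{th:risk}
In the compartmental model (\ref{comp}), with $a$, $K$ and $\Theta$ as above,
every penalty satisfies, for every $n$,
\begin{equation}\label{area}
\int_a^{A_K}r_n(x,0)\,\frac{dx}x
+2\oint_\ell\E_\theta|\hat\theta-\theta|\,|d\theta|\ \ge\ z_K^2-z_K-a^2 .
\end{equation}
\end{Theorem}

\pf Fix the $b_i$, the $\epsilon_i$ and the realization of the penalty. Regard
the data $Y_i(\theta)=\phi(\theta,b_i)+\epsilon_i$, and hence the MHLE, as
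functions of the true parameter $\theta\in\RR^2$. Define
$$H(\theta)=\max_{\theta',\bb'}\Big\{\frac1n\sum_{i=1}^n
Y_i(\theta)\cdot\phi(\theta',b_i')-\frac12|\theta'|^2
-J_n(\theta',\bb')\Big\}.$$
The MHLE attains this maximum. Since $Y_i(\theta)$ is affine in $\theta$, the
function $H$ is finite and convex. By (\ref{overlap}), a subgradient at
$\theta$ is
$$s(\theta)=(\hat\theta_1\bar\rho_1,\ \hat\theta_2\bar\rho_K),\qquad
\bar\rho_k=\frac1n\sum_{i=1}^n\rho(b_i,\hat b_i)^k\in[0,1].$$
Parametrize $\ell$ by arc length $t$. The function $H(\ell(t))$ is Lipschitz.
Wherever it and $\ell$ are differentiable, the subgradient inequality on both
sides of $t$ shows that its derivative is $s(\ell(t))\cdot\ell'(t)$. Hence
$\oint_\ell s\cdot d\theta=0$. Also $\oint_\ell\theta\cdot d\theta=0$.

The vector $\theta-s(\theta)$ is within distance $|\hat\theta-\theta|$ of
$(\theta_1(1-\bar\rho_1),\theta_2(1-\bar\rho_K))$. Put
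$\Delta_k(\theta)=1-\E_\theta\bar\rho_k$. All integrands are bounded, so taking
expectations gives
\begin{equation}\label{loop}
\oint_\ell(\theta_1\Delta_1\,d\theta_1+\theta_2\Delta_K\,d\theta_2)
\ge-\oint_\ell\E_\theta|\hat\theta-\theta|\,|d\theta| .
\end{equation}
We evaluate the left-hand side on the three parts of $\ell$.

On the horizontal part, $r_n(x,0)=2x^2\Delta_1(x,0)$. Its contribution is
$\frac12\int_a^{A_K}r_n(x,0)\,dx/x$.

On the ellipse, $\theta_1d\theta_1=-K\theta_2d\theta_2$. Its contribution is
$\int_0^{y_K}\theta_2(\Delta_K-K\Delta_1)\,d\theta_2$. This is non-positive,
because $1-\rho^K\le K(1-\rho)$ for $\rho\in[0,1]$.

The vertical part contributes $-\int_0^{y_K}y\,\Delta_K(a,y)\,dy$. By Lemma
\ref{l:np} and the substitution $w=(a^2+y^2)^{1/2}$,
\begin{align*}
\int_0^{y_K}y\,\Delta_K(a,y)\,dy&\ge\int_a^{z_K}w\,\Phi(z_K-w)\,dw\\
&\ge\frac{z_K^2-a^2}2-z_K\int_0^\infty\Phi(-t)\,dt .
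\end{align*}
The last integral equals $(2\pi)^{-1/2}<1/2$. Substituting the three
contributions in (\ref{loop}) gives (\ref{area}). \epf

\begin{Corollary}\label{cor:two}
Fix $R$, $\Sigma$ and $\eta\in(0,1)$. For every sufficiently large $a$, and
then every sufficiently large $K$, the following holds in the compartmental
model with $\Theta$ as above. For every consistent penalty there is an
$x\in[a,A_K]$ such that
$$\limsup_n r_n(x,0)\ge(2-\eta)\,r_B(x,0)>0 .$$
Consequently, $2$ is the smallest constant $\kappa$ such that every model
(\ref{model}) satisfying A1 and A2 admits a consistent penalty with
$\limsup_nr_n(\theta)\le\kappa\,r_B(\theta)$ for all $\theta\in\Theta$.
\end{Corollary}

\pf Choose $\delta>0$ such that $2R-\delta\ge(2-\eta)(R+\delta)$. By Lemma
\ref{l:bayes}, if $a$ is large then $r_B(x,0)\le R+\delta$ for all $x\ge a$.
This risk is positive because the posterior law of $\psi_1(b)$ is
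non-degenerate. For fixed $a$ we have $\log(A_K/a)\sim\frac12\log K$ and
$z_K^2-z_K-a^2\sim R\log K$. So for large $K$,
$$z_K^2-z_K-a^2>(2R-\delta)\log(A_K/a).$$

For a consistent penalty, the second term of (\ref{area}) tends to zero by
bounded convergence. Since $r_n(x,0)\le2A_K^2$, the reverse Fatou lemma gives
$$\int_a^{A_K}\limsup_nr_n(x,0)\,\frac{dx}x
>(2R-\delta)\int_a^{A_K}\frac{dx}x .$$
Hence $\limsup_nr_n(x,0)>2R-\delta\ge(2-\eta)r_B(x,0)$ for some
$x\in[a,A_K]$. No $\kappa<2$ is therefore possible, and Proposition
\ref{gumbel} shows that $\kappa=2$ is. \epf

That a posterior draw has twice the Bayes risk is elementary. Blau and Michaeli
(2018) used this fact to bound from above the cost of requiring predictors to
have the correct marginal law. Corollary \ref{cor:two} is a lower bound, and
its only requirement is consistency for two fixed effects. The loss does not
come from uninformative subjects, since $a$ can be arbitrarily large. At the
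point $(x,0)$ the second population is absent, and the simple predictor of
Lemma \ref{l:bayes} has risk close to $R$. A consistent MHLE has risk close to
$2R$ or more at some such point because it must also be consistent when that
population is present.

\section{CONCLUSION}

We have obtained two limits on what the choice of a data-independent penalty
can do for the h-likelihood. In a decay model with one random effect and two
observations per subject, no symmetric penalty removes the asymptotic bias.
Under A1 and A2, penalties that differ between subjects can remove it, but in
the worst case this doubles the prediction risk, and the factor two is exact.

Neither limit is inherent in the models. Maximum likelihood followed by the
plug-in posterior mean is consistent and asymptotically attains the Bayes risk.
A method with both properties in all these models must go beyond one
maximization with a data-independent penalty. It may use a data-dependent term,
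as Lee and Lee (2023) do, or a second stage, such as the bootstrap step of
Commenges et al.\ (2010). Our bounds do not apply to these procedures.

Both results are worst-case statements, and we have not proved them for the
three-compartment HIV model of Commenges et al.\ (2010). The proof of Theorem
\ref{th:bias} uses weak signals and a wide range of offsets, and it gives no
useful numerical value for the bias. In Corollary \ref{cor:two} the number of
observations per subject grows as $\eta$ decreases, and the bound approaches
two slowly in $K$. The optimal factor for a fixed number of observations per
subject remains to be determined.

\section*{REFERENCES}
\begingroup
\setlength{\parindent}{-8mm}
\setlength{\leftskip}{8mm}
\setlength{\parskip}{1mm}

\hspace*{-8mm}Arellano, M. and Bonhomme, S. (2009) Robust priors in nonlinear
panel data models. {\em Econometrica}, {\bf 77}, 489-536.

Bester, C.A. and Hansen, C. (2009) A penalty function approach to bias
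reduction in nonlinear panel models with fixed effects. {\em Journal of
Business \& Economic Statistics}, {\bf 27}, 131-148.

Blau, Y. and Michaeli, T. (2018) The perception-distortion tradeoff. {\em IEEE
Conference on Computer Vision and Pattern Recognition}, 6228-6237.

Brenier, Y. (1991) Polar factorization and monotone rearrangement of
vector-valued functions. {\em Communications on Pure and Applied Mathematics},
{\bf 44}, 375-417.

Bryant, P. and Williamson, J.A. (1978) Asymptotic behaviour of classification
maximum likelihood estimates. {\em Biometrika}, {\bf 65}, 273-281.

Commenges, D., Jolly, D., Putter, H. and Thi\'ebaut, R. (2010) Inference in HIV
dynamics models via hierarchical likelihood. arXiv:1002.0425.

Gribonval, R. (2011) Should penalized least squares regression be interpreted
as maximum a posteriori estimation? {\em IEEE Transactions on Signal
Processing}, {\bf 59}, 2405-2410.

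Guo, D., Shamai, S. and Verd\'u, S. (2005) Mutual information and minimum
mean-square error in Gaussian channels. {\em IEEE Transactions on Information
Theory}, {\bf 51}, 1261-1282.

Hazan, T. and Jaakkola, T. (2012) On the partition function and random maximum
a-posteriori perturbations. arXiv:1206.6410.

Ho, D.D., Neumann, A.U., Perelson, A.S., Chen, W., Leonard, J.M. and Markowitz,
M. (1995) Rapid turnover of plasma virions and CD4 lymphocytes in HIV-1
infection. {\em Nature}, {\bf 373}, 123-126.

Lee, H. and Lee, Y. (2023) Statistical inference for random unknowns via
modifications of extended likelihood. arXiv:2310.09955.

Lee, Y. and Nelder, J.A. (1996) Hierarchical generalized linear models.
{\em Journal of the Royal Statistical Society, Series B}, {\bf 58}, 619-678.

Little, R.J.A. and Rubin, D.B. (1983) On jointly estimating parameters and
missing data by maximizing the complete-data likelihood. {\em The American
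Statistician}, {\bf 37}, 218-220.

Maddison, C.J., Tarlow, D. and Minka, T. (2014) A* sampling. {\em Advances in
Neural Information Processing Systems}, {\bf 27}.

M\'easson, C., Montanari, A. and Urbanke, R. (2008) Maxwell construction: the
hidden bridge between iterative and maximum a posteriori decoding. {\em IEEE
Transactions on Information Theory}, {\bf 54}, 5277-5307.

Meng, X.-L. (2009) Decoding the h-likelihood. {\em Statistical Science},
{\bf 24}, 280-293.

Neyman, J. and Scott, E.L. (1948) Consistent estimates based on partially
consistent observations. {\em Econometrica}, {\bf 16}, 1-32.

Papandreou, G. and Yuille, A.L. (2011) Perturb-and-MAP random fields: using
discrete optimization to learn and sample from energy models. {\em IEEE
International Conference on Computer Vision}, 193-200.

Rochet, J.-C. (1987) A necessary and sufficient condition for rationalizability
in a quasi-linear context. {\em Journal of Mathematical Economics}, {\bf 16},
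191-200.

van der Vaart, A.W. (1998) {\em Asymptotic Statistics}, Cambridge University
Press.

Villani, C. (2003) {\em Topics in Optimal Transportation}, American
Mathematical Society.

Yan, Z., Zhang, Z., Chen, M., Li, J. and Fern\'andez-Val, I. (2026) Robust
priors in nonlinear panel models with individual and time effects.
arXiv:2604.03663.

\endgroup
\end{document}
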